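# On extended formulations for the cut–set closure of capacitated network design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider directed multicommodity – multifacility network design with arbitrary capacities, where each commodity has one origin and one destination. The cut–set closure is obtained by imposing every valid inequality of every single commodity cut–set polyhedron, over all cuts and all aggregations of commodities. For fixed $\varepsilon>0$ and an instance of encoding length $L$, we construct a linear relaxation of size $L^{O(\log L)}$ whose points lie in this closure once the facility variables are multiplied by $1+\varepsilon$. For fixed $\varepsilon\le 1/16$ we show that size $L^{\Omega(\log L)}$ is necessary for this property, even with one facility type of capacity two and unit demands. For a given cut, integer data and polynomially bounded demands, the relaxation has polynomial size for every fixed $\varepsilon$.

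**Key words.** network design – cut–set inequalities – extended formulations – nonnegative rank

## 1. Introduction

In capacitated network design, facilities are installed in whole units on the arcs of a network so that a set of commodities can be routed. The linear relaxation is usually weak, and the standard remedy has three steps. One chooses a cut, merges a subset of the commodities into one, and adds an inequality that is valid for the resulting *cut–set polyhedron*.

There are exponentially many cuts and exponentially many commodity subsets. With several facility types, each cut–set polyhedron also contains an integer knapsack problem. Algorithms therefore make these choices heuristically. This paper asks how large a linear program must be to deliver, up to a small error, everything that the three steps can deliver.

### Earlier work

Cut–set inequalities were developed by Magnanti and Mirchandani [19], Bienstock and Günlük [8], and Chopra et al. [11]. Pochet and Wolsey [20] treat divisible capacities. Atamtürk [3] shows that cut–set inequalities describe the single commodity – single facility cut–set polyhedron, and extends them to any number of commodities and arbitrary capacities. Their computational value is documented in [1,3,21].

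Separation is much less well understood. It is polynomial for one arc and one facility type [5]. Over all cuts it is $\mathcal{NP}$–hard, by a result of Bienstock reported in [3]. For a fixed cut, Atamtürk [3] asks whether the commodity subset and the arc subsets can be chosen together efficiently, and the question is repeated in [4]. We know of no earlier subexponential method that guarantees nearly the bound of the whole class.

Our approach is to build a relaxation that approximately implies the inequalities, without separating them. This has been done for Chvátal–Gomory closures of 0–1 covering problems [9,14]. Eisenbrand et al. [13] do it for packing problems, where a quasi-polynomial factor also turns out to be unavoidable.

The work closest to ours is that of Bazzi et al. [6]. They combine Karchmer–Wigderson games [17] with the threshold circuits of Beimel and Weinreb [7] to approximate the knapsack cover and flow cover inequalities of one given constraint. We use the same two tools, and we impose consistency in the manner of Sherali and Adams [22]. Sorting networks were used in extended formulations by Goemans [15]. In our setting, the base constraint itself ranges over an exponential family and has flows of both signs. Moreover, we capture its entire integer hull and leave the flow variables unperturbed.

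### Our contributions & outline

Section 2 defines the cut–set closure and states the upper bound. For origin–destination commodities and fixed $\varepsilon$, a formulation of size $L^{O(\log L)}$ implies the closure after the facility variables are scaled by $1+\varepsilon$. It does not depend on the objective, and it covers all facets of the multifacility cut–set polyhedra, known or not.

The formulation is built in Sect. 3 and analyzed in Sect. 4. There we also treat a fixed cut with integer data and polynomially bounded demands. In polynomial time, we either find a violated valid inequality or certify the scaled point against all commodity and arc subsets at once. This solves a relaxed form of the separation problem of [3], though not the exact one.

In Sect. 5 we prove a matching $L^{\Omega(\log L)}$ lower bound for $\varepsilon\le1/16$. It holds even if only the classical single facility inequalities are required. We also show that the exponent must grow with $1/\varepsilon$, already for one cut. The results concern formulation size, and we make no computational claims.

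## 2. The cut–set closure

Let $(V,A)$ be a directed network with $|V|\ge2$, possibly with parallel arcs. Commodity $k\in K$ has an origin, a destination and a demand $b^k\ge0$. Facility type $t\in T$ has capacity $c^t>0$. Demands and capacities are integers, which for rational data is a matter of scaling. The binary encoding length of the instance is $L$.

For $U\subseteq V$, let $b^k(U)\in\{b^k,0,-b^k\}$ be the net supply of commodity $k$ in $U$. The constraints are

$$f^k(\delta^+(i))-f^k(\delta^-(i))=b^k(\{i\}),\qquad i\in V,\ k\in K,\tag{1}$$

$$\sum_{k\in K}f_a^k\le\sum_{t\in T}c^tx_a^t,\quad a\in A,\qquad x,f\ge0.\tag{2}$$

Let $\mathcal L$ be the polyhedron they define. A *solution* is a point of $\mathcal L$ with $x$ integral. We assume that solutions exist, and denote their convex hull by $\mathcal P$.

For $\emptyset\ne U\subsetneq V$, let $A^+$ and $A^-$ be the sets of arcs leaving and entering $U$. A superscript $Q\subseteq K$ denotes summation over $k\in Q$. The cut–set polyhedron of $(U,Q)$ is

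$$\mathcal F(U,Q)=\operatorname{conv}\Big\{(x,\hat f):\ \hat f(A^+)-\hat f(A^-)=b^Q(U),\ \ 0\le\hat f_a\le\sum_tc^tx_a^t,\ \ x^t_a\in\mathbb Z_+\Big\},$$

where $a$ ranges over $A^+\cup A^-$. The *cut–set closure* $\mathcal C$ consists of the points $(x,f)\in\mathcal L$ such that, for all $U$ and $Q$, the restriction of $(x,f^Q)$ to the cut lies in $\mathcal F(U,Q)$.

For one facility type of capacity $c$, the *cut–set inequalities* are

$$r\,x(S^+)+f^Q(A^+\setminus S^+)+(c-r)\,x(S^-)-f^Q(S^-)\ge r\lceil b/c\rceil,\tag{3}$$

where $b=b^Q(U)>0$, $r=b-c\lfloor b/c\rfloor$, $S^+\subseteq A^+$ and $S^-\subseteq A^-$. These inequalities and their multifacility extensions [3] are valid for $\mathcal C$.

Call a polyhedron $\mathcal R$ an *$\varepsilon$–relaxation* if $\mathcal P\subseteq\mathcal R\subseteq\mathcal L$ and

$$((1+\varepsilon)x,f)\in\mathcal C\quad\text{for all }(x,f)\in\mathcal R .$$

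An *extended formulation* of $\mathcal R$ is a linear system whose solution set projects onto $\mathcal R$. Its *size* is its number of inequalities.

**Theorem 1.** *For every instance and every $\varepsilon\in(0,1]$, there is an $\varepsilon$–relaxation with an extended formulation of size $L^{O(\varepsilon^{-3}\log L)}$. If all demands are at most $B\ge1$, there is also one of size $(LB)^{O(\varepsilon^{-3}\log|V|)}$. The same bounds hold for the time needed to write down the formulations.*

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. For nonnegative facility and flow costs, let $z_{\mathcal P}$ and $z_{\mathcal C}$ be the minimum costs over $\mathcal P$ and $\mathcal C$. A number between $z_{\mathcal C}/(1+\varepsilon)$ and $z_{\mathcal P}$ can be computed in quasi-polynomial time.*

*Proof.* Minimize over $\mathcal R$. Scaling $x$ in an optimal point gives a point of $\mathcal C$ that costs at most $1+\varepsilon$ times as much. □

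*Remark 1. Aggregated commodities.* A commodity with one origin and several destinations can be split by destination, and the resulting relaxation projected back. So Theorem 1 also covers the usual model with commodities aggregated by origin. It does not cover commodities with both several origins and several destinations.

## 3. The extended formulation

Put $m=\lceil3/\varepsilon\rceil$. The formulation describes the answers that a random solution gives to short lists of questions. The questions are designed so that someone who knows $(U,Q)$ can locate up to $m$ installed facilities on the cut, one after another.

### Links and frames

A *link* is a pair $e=(a,t)$. It has the ends of $a$ and capacity $c_e=c^t$, and we write $x_e=x_a^t$. Let $I=K\cup\{0\}$ and $n=|I|$. Commodity $0$ stands for idle capacity and has $b^0=0$.

In a solution, spread the flow of each arc over its facilities in proportion to capacity. One facility of link $e=(a,t)$ then carries

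$$y_e^k=f_a^k\,c_e\Big/\sum_{t'}c^{t'}x_a^{t'}$$

units of $k\in K$, where $0/0=0$. Put $y_e^0=c_e-y_e^K$, and put $h_e^k=x_ey_e^k$ for $k\in I$.

A *frame* is a pair $(\varphi,s)$. Here $\varphi$ is an integer vector on the links with $\|\varphi\|_1\le m$, and $s$ is an integer power of two with $1/(2n)\le s\le b^K+m\max_tc^t$. For each frame define

$$o_k=\sum_e\varphi_ey_e^k,\qquad v_k=\lfloor o_k/s\rfloor\quad(k\in I),\qquad c(\varphi)=\sum_e\varphi_ec_e .$$

Let $\omega$ collect $x,f,y,h$ and the vectors $v$ of all frames. It satisfies (1) and

$$f_a^k=\sum_th^k_{(a,t)},\qquad\sum_{k\in I}y_e^k=c_e,\qquad\sum_{k\in I}h_e^k=c_ex_e,\qquad y,h\ge0,\qquad sv_k\le o_k .\tag{4}$$

These constraints imply (2), and they imply $\sum_{k\in I}o_k=c(\varphi)$.

### Tokens and circuits

Fix a frame. The *targets* of $k\in I$ are $\lceil-b^k/s\rceil$, $0$ and $\lceil b^k/s\rceil$. Let $J_k$ be the set of integers that lie in $[u-4n,u]$ for some target $u$. For the second bound of Theorem 1, we enlarge $J_k$ to all integers between its least and greatest elements.

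A *token* is a pair $(k,j)$ with $j\in J_k\setminus\{\min J_k\}$. Its *weight* is the distance from $j$ to the preceding element of $J_k$. It is *light* if its weight is one, and *heavy* otherwise. An integer vector $v$ *holds* $(k,j)$ if $v_k\ge j$. Two properties are immediate.

* (T1) If $v_k\ge\min J_k$, the tokens of $k$ held by $v$ weigh at most $v_k-\min J_k$, with equality if $v_k\in J_k$.
* (T2) If $u$ is a target of $k$ and $(k,j)$ is heavy with $j\le u$, then $j\le u-4n$.

Each frame has two kinds of circuits, whose input bits say which tokens are held. The first is a sorting network on the light tokens that puts the ones first. By [2], one of depth logarithmic in the number of inputs can be built in polynomial time.

The second kind tests whether the heavy tokens held weigh more than an integer $\theta$. It is a monotone circuit with fan-in two, constants allowed, and its depth is the square of a logarithm in the encoding length of the data [7]. We recall a construction.

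For $\theta<0$ the circuit is the constant $1$. Otherwise, let the heavy weights be $w_1,\dots,w_p$ and put
$$D_j=\sum_{i\text{ held}}\lfloor w_i/2^j\rfloor-\lfloor\theta/2^j\rfloor.$$
Then $D_j=2D_{j+1}+N_j-\theta_j$, where $\theta_j$ is bit $j$ of $\theta$ and $N_j$ counts the held weights whose bit $j$ is one. Form a layered graph on the pairs $(j,\beta)$ with $-p\le\beta\le1$. It has an arc from $(j+1,\beta')$ to $(j,\beta)$ when $2\beta'+N_j-\theta_j\ge\beta$. Start at $\beta=0$ in a layer above all nonzero bits.

If $(j,\beta)$ is reachable, then $D_j\ge\beta$. Conversely, if $D_0\ge1$, then the pairs $(j,\min\{D_j,1\})$ form a path. So the test is whether $(0,1)$ is reachable. Each arc condition is a constant or an output of a sorting network, and repeated squaring decides reachability within the stated depth.

### Routes

For $\varphi$ and $k\in K$, let $D$ consist of the origin and destination of $k$ and the ends of all links with $\varphi_e\ne0$. Consider any $W\subseteq D$ such that links with $\varphi_e>0$ leave $W$ and links with $\varphi_e<0$ enter $W$. Put

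$$g_e^k=h_e^k-|\varphi_e|y_e^k,\qquad\Delta=b^k(W)-o_k .$$

Suppose that a solution has $x\ge|\varphi|$ and $\Delta>0$. Then $g^k$ is a nonnegative flow, it is conserved outside $D$, and its net outflow from $W$ is $\Delta$. By flow decomposition, there is a random simple path of links from $W$ to $D\setminus W$ with

$$\Delta\cdot\Pr[e\text{ is on the path}]\le g_e^k\quad\text{for all }e.\tag{5}$$

Every link on this path has $g_e^k>0$, and hence $x_e\ge|\varphi_e|+1$. We call the path a *route*. If $x\not\ge|\varphi|$ or $\Delta\le0$, the route is empty. For every $(\varphi,k,W)$ the solution draws $m^2$ numbered routes, and all draws are independent.

### Questions and records

A solution can be asked the following questions. The first three refer to a frame.

* The *summary*. The answer gives $M=\sum_kv_k$, an integer in $(c(\varphi)/s-n,\ c(\varphi)/s]$, and the number $H$ of light tokens held by $v$. It also names the least $k$ with $v_k<\min J_k$, if there is one.
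* The *position* of $k$. The answer is the least $p\in J_k$ with $p>v_k$, or $\infty$ if there is none.
* The value of a *wire* of one of the circuits, on input $v$.
* The *$i$th link* of a route, for $1\le i\le|V|$. The answer is "end" if the route has fewer than $i$ links.

A summary determines the threshold $\theta=M-H-\sum_k\min J_k$. Only circuits for such thresholds are used.

A *record* $\sigma$ is a set of distinct questions with one answer each. It is *contradictory* if it contains one of the following:

* wire values that violate a gate or a constant, or an input wire that disagrees with a position;
* an output of the sorting network that disagrees with $H$;
* a summary that names no $k$, together with output $1$ of the circuit for its threshold;
* on one route: a first link with tail outside $W$, two consecutive links that do not meet head to tail, a link with head outside $D\setminus W$ followed directly by "end", or a link as the $|V|$th answer.

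No solution gives contradictory answers. For the third item, this follows from (T1).

Let $z(\sigma)_e$ be the largest value of $|\varphi_e|+1$ over the route questions in $\sigma$ that are answered by $e$, and $0$ if there are none. The *consequences* of $\sigma$ are the following linear constraints on $\omega$:

* constraints (1) and (4), and $h_e^k\ge z(\sigma)_e\,y_e^k$ for all $e$ and $k\in I$;
* $\sum_kv_k=M$ for each summary;
* $v_k\le j-1$ whenever a summary, a position or an input wire states that $v_k<j$;
* $\Delta\ge0$ for each route with a link among its answers;
* $\Delta\le0$ for each route with $|\varphi|\le z(\sigma)$ whose first answer is "end".

A solution that gives the answers in $\sigma$ with positive probability satisfies all of these. Summing $h_e^k\ge z(\sigma)_ey_e^k$ over $k\in I$ shows that they imply $x\ge z(\sigma)$.

### The linear system

A *block* consists of the following questions for one frame:

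* the summary and one position;
* an output wire of one circuit, and both inputs of every gate on one path from that output back to an input or a constant;
* at most $\lceil\log_2|V|\rceil+3$ questions about one route.

A record is *admissible* if its questions are contained in a union of $m^2$ blocks.

For each admissible $\sigma$, introduce a scalar $\lambda_\sigma\ge0$ and a vector $\omega_\sigma$. For an affine function $\psi(\omega)=\psi_0+\psi_1\omega$, write $\langle\psi\rangle_\sigma=\psi_0\lambda_\sigma+\psi_1\omega_\sigma$. We impose the following constraints whenever all records in them are admissible.

* (E1) $\lambda_\emptyset=1$. For a question not in $\sigma$, the vector $(\lambda_\sigma,\omega_\sigma)$ is the sum of $(\lambda_{\sigma'},\omega_{\sigma'})$ over the extensions $\sigma'$ of $\sigma$ by an answer to that question.
* (E2) $(\lambda_\sigma,\omega_\sigma)=0$ if $\sigma$ is contradictory.
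* (E3) $\langle\psi\rangle_\sigma\ge0$ for each consequence $\psi\ge0$ of $\sigma$, and likewise for equations.
* (E4) If $\sigma$ has no question about a given route and $|\varphi|\le z(\sigma)$, then for each link $e$,
$$\sum_i\langle\Delta\rangle_{\sigma\cup\{i\text{th link is }e\}}\le\langle g_e^k\rangle_\sigma .$$

Let $\mathcal R$ be the projection onto the $(x,f)$ coordinates of $\omega_\emptyset$.

**Proposition 1.** *We have $\mathcal P\subseteq\mathcal R\subseteq\mathcal L$, and the system obeys the size and time bounds of Theorem 1.*

*Proof.* Given a solution, let $\lambda_\sigma$ be the probability that it answers as in $\sigma$, and let $\omega_\sigma=\lambda_\sigma\omega$. Then (E1)–(E3) hold. Constraint (E4) follows from (5) and the independence of the routes. Hence $\mathcal P\subseteq\mathcal R$. Constraint (E3) for $\sigma=\emptyset$ gives $\mathcal R\subseteq\mathcal L$.

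There are $L^{O(m)}$ frames and routes. A circuit of depth $\ell$ has $2^{O(\ell)}$ paths from a given output, each with $2^{O(\ell)}$ partial lists of answers. The route questions of a block can be chosen and answered in $L^{O(\log|V|)}$ ways. So the number of records contained in a single block is $L^{O(m+\log L)}$.

With the enlarged sets $J_k$, a frame has $O(n^2B)$ tokens and none is heavy. The depth is then $O(\log(LB))$, and the count becomes $(LB)^{O(m+\log|V|)}$.

Raising these counts to the power $m^2$ bounds the number of admissible records. The records, their consequences and the listed contradictions can be enumerated directly within the stated bounds. □

## 4. Strength of the formulation

Fix a feasible point of (E1)–(E4), a cut $U$ and a set $Q\subseteq K$. Links leaving $U$ are *forward*, and links entering $U$ are *backward*.

We use procedures that start from a record $\sigma$ and ask questions adaptively, possibly tossing coins. A question already in the record keeps its answer. An outcome has a final record $\sigma'$ and the probability $p$ of its coin tosses, and we give it mass $p\lambda_{\sigma'}$. We write $\Pr_\sigma$ and $\mathbb E_\sigma$ for sums with respect to these masses. By (E1),

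$$\sum_{\text{outcomes}}p\,\langle\psi\rangle_{\sigma'}=\langle\psi\rangle_\sigma\quad\text{for every affine }\psi.\tag{6}$$

In particular, the total mass is $\lambda_\sigma$. By (6), inequalities proved at intermediate records can be added up. By (E2), contradictory records can be ignored. We never divide by $\lambda_\sigma$, so records of mass zero need no special treatment.

### Searching for a facility

Let $|\varphi|\le z(\sigma)$ and $\|\varphi\|_1\le m$, where $\varphi$ is positive only on forward links and negative only on backward links. Suppose that

$$d=b^Q(U)-c(\varphi)>0 .$$

Thus, even if the facilities counted by $\varphi$ are full, a further $d$ units must cross the cut.

Take the frame $(\varphi,s)$ with $d/(2n)<s\le d/n$. Put $\hat b_k=b^k(U)$ for $k\in Q$ and $\hat b_k=0$ for $k\in I\setminus Q$. Then $u_k=\lceil\hat b_k/s\rceil$ is a target of $k$. A *search* for $\varphi$ has two steps.

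*Step 1: select a commodity.* Ask for the summary and put $R=\sum_ku_k-M$. The range of $M$ gives

$$d\le sR<d+2ns\le3d,\qquad1\le R<4n.\tag{7}$$

Call a wire *mismatched* if its value is $1$ on input $u$ and $0$ according to the record. There are three cases.

(a) The summary names some $k$. Select it.

(b) The summary names no $k$, and $u$ holds fewer than $H+R$ light tokens. By (T1), the heavy tokens held by $u$ weigh more than $\theta$. Ask for the output of the circuit for $\theta$, which must be mismatched. At each gate, ask for both inputs and move to a mismatched one, which exists by monotonicity. This ends at a heavy token $(k,j)$. Select $k$.

(c) The summary names no $k$, and $u$ holds at least $H+R$ light tokens. Ask for one of the outputs $H+1,\dots,H+R$ of the sorting network, chosen uniformly at random. It must be mismatched. A comparator has at least as many mismatched inputs as mismatched outputs. Fix an injection from the mismatched outputs to the mismatched inputs that depends only on the four input values. At each comparator, ask for both inputs and follow this injection. This ends at a light token $(k,j)$. Select $k$.

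*Step 2: follow a route.* If $k\notin Q$, return nothing. Otherwise take a route for $(\varphi,k,W)$ with $W=D\cap U$ that no earlier search has used. Ask for its first link, and return nothing if the answer is "end".

Call an index *inside* if its answer is a link with tail in $U$. Index $1$ is inside and index $|V|$ is not. Bisection finds an inside index $i$ such that $i+1$ is not inside. Return the $i$th link $e$. Since the record is not contradictory, $e$ is forward. The new record $\sigma'$ has $z(\sigma')_e\ge|\varphi_e|+1$.

A search uses one block. So does every extension of $\sigma$ in the next proof.

**Proposition 2.** *Let $\sigma$ result from fewer than $m^2$ searches, and let $\varphi$ and $d$ be as above. For a set $S$ of forward links, define*

$$w=\sum_{e\text{ forward},\,e\notin S}g_e^Q+\sum_{e\text{ backward}}|\varphi_e|\,(c_e-y_e^Q).$$

*Then the search for $\varphi$, which does not depend on $S$, satisfies*

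$$\langle w\rangle_\sigma\ge d\,\big(\lambda_\sigma-3\Pr\nolimits_\sigma[\text{a link of }S\text{ is returned}]\big).$$

*Proof.* By (6), we may assume that $\sigma$ already contains the summary. Say that the search *fails* if it does not return a link of $S$. Write $w=\sum_{k\in I}w_k$, where

$$w_k=\sum_{e\text{ forward},\,e\notin S}g_e^k\quad(k\in Q),\qquad w_k=\sum_{e\text{ backward}}|\varphi_e|y_e^k\quad(k\notin Q).$$

Define the rounding errors $\delta_k=s(u_k-v_k)-(\hat b_k-o_k)$. The consequences of $\sigma$ imply $w_k\ge0$, $\delta_k\ge0$ and $\sum_k\delta_k=sR-d$. We shall prove that

$$sR\,\Pr\nolimits_\sigma[\text{fail}]\le\sum_k\langle w_k+\delta_k\rangle_\sigma=\langle w\rangle_\sigma+(sR-d)\lambda_\sigma.\tag{8}$$

Since $sR\le3d$, this gives the proposition.

(i) Let $\sigma'$ extend $\sigma$ by wire and position questions from one block. Let $\Phi_k(\sigma')$ be the mass of failure when Step 2 is run for $k$ from $\sigma'$. Step 2 does not depend on those answers. So $\Phi_k$, like $\lambda$, is nonnegative and is additive over the answers to a further wire or position question. We claim that

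$$\text{if }\sigma'\text{ implies }v_k\le u_k-j,\quad\text{then}\quad sj\,\Phi_k(\sigma')\le\langle w_k+\delta_k\rangle_{\sigma'}.\tag{9}$$

We have $s(u_k-v_k)=(\hat b_k-o_k)+\delta_k$ and $\delta_k\ge0$. It therefore suffices to show that the sum of $\langle\hat b_k-o_k\rangle$ over the failing outcomes is at most $\langle w_k\rangle_{\sigma'}$.

For $k\notin Q$, this is the inequality $-o_k\le w_k$. For $k\in Q$, we have $\hat b_k-o_k=\Delta$. The outcome with an empty route contributes at most zero.

Now consider the outcomes that return a given $e\notin S$ as the $i$th link. They are among the outcomes of Step 2 started from $\sigma'\cup\{i\text{th link is }e\}$, all of which imply $\Delta\ge0$. By (6), they contribute at most $\langle\Delta\rangle_{\sigma'\cup\{i\text{th link is }e\}}$. Summing over $i$ and $e$ and applying (E4) proves (9).

(ii) In cases (a) and (b), the record after Step 1 implies $v_k\le u_k-4n\le u_k-R$ for the selected $k$. In case (b) this uses (T2). Apply (9) with $j=R$, add the nonnegative terms of the other commodities on the right, and sum over the outcomes of Step 1. This gives (8).

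(iii) In case (c), call the path and wire answers obtained in Step 1 a *trace*. Then $R\Pr_\sigma[\text{fail}]$ is the sum of $\Phi_k(\sigma\cup\text{trace})$ over all traces from all $R$ outputs, where $k$ is the selected commodity.

Fix a light token $(k,j)$ with $j\le u_k$. Because the maps at the comparators are injective, a trace ending at $(k,j)$ can be recovered from its end. Ask for the input wire of $(k,j)$, and continue if it is $0$. At each comparator, ask for the other input. Then move to the unique mismatched output that is mapped to the current wire, if there is one, and ask for its value.

Distinct traces ending at $(k,j)$ are distinct outcomes of this one deterministic procedure, even when they start at different outputs. Their total contribution is therefore at most the $\Phi_k$–mass of the answer $0$ on the input wire of $(k,j)$.

Let $\sigma_p$ be $\sigma$ together with the answer $p$ for the position of $k$. The answer $0$ contradicts every position $p>j$, so this mass is at most $\sum_{p\le j}\Phi_k(\sigma_p)$. Summing over the tokens gives

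$$R\,\Pr\nolimits_\sigma[\text{fail}]\le\sum_k\sum_{p\le u_k}(u_k-p+1)\,\Phi_k(\sigma_p).$$

The record $\sigma_p$ implies $v_k\le p-1$. Apply (9) with $j=u_k-p+1$ and sum over $p$ and $k$ to obtain (8). □

### Arbitrary valid inequalities

Let $\beta x+\pi\hat f\ge\gamma$ be valid for $\mathcal F(U,Q)$. Since facilities can always be added, $\beta\ge0$. For a cut link $e=(a,t)$, put $\pi_e=\pi_a$ and $\rho_e=\pi_e+\beta_e/c_e$. Thus $\rho_e$ is the cost per unit of flow on a full facility.

Full facilities carrying equal flows on a forward link $e$ and a backward link $e'$ form a recession direction. Hence $\rho_e+\rho_{e'}\ge0$. After adding a multiple of the balance equation, we may therefore assume that $\rho\ge0$. Let

$$\Gamma=\sum_e(\beta_ex_e+\pi_eh_e^Q),$$

where sums now run over the cut links. The next proposition bounds the violation of the inequality by the cost of one newly located facility.

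**Proposition 3.** *Let $\sigma$ result from at most $m^2-m$ searches. Let $z$ be an integer vector on the cut links with $0\le z\le z(\sigma)$ and $\|z\|_1<m$. There is a procedure of at most $m$ searches that returns nothing or a cut link $e^*$, such that*

$$\langle\Gamma\rangle_\sigma+3\,\mathbb E_\sigma[\beta_{e^*}]\ge\gamma\lambda_\sigma .$$

*Here $\beta_{e^*}=0$ if nothing is returned. If $e^*$ is returned, the final record $\sigma'$ has $z(\sigma')_{e^*}\ge z_{e^*}+1$.*

*Proof.* Let $b=b^Q(U)$. Let $\chi_e=1$ on forward links and $\chi_e=-1$ on backward links. Define the concave piecewise linear function

$$\Lambda(\tau)=\beta z+\tau b-\sum_ez_ec_e(\tau\chi_e-\pi_e)^+ .$$

(i) The consequences of $\sigma$ imply $c_e(x_e-z_e)\ge h_e^Q-z_ey_e^Q\ge0$. Hence they imply

$$\Gamma\ge\Lambda(0)+\sum_e\Big[\rho_e(h_e^Q-z_ey_e^Q)+\pi_e^+z_ey_e^Q+(-\pi_e)^+z_e(c_e-y_e^Q)\Big],\tag{10}$$

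where every term in the brackets is nonnegative. If $\Lambda(0)\ge\gamma$, we return nothing. So assume that $\Lambda(0)<\gamma$.

(ii) By linear programming duality,

$$\sup_\tau\Lambda(\tau)=\min\Big\{\beta z+\sum_e\pi_e\xi_e:\ \sum_e\chi_e\xi_e=b,\ \ 0\le\xi_e\le z_ec_e\Big\},$$

with value $+\infty$ if the program is infeasible. This value is at least $\gamma$ by validity. Let $\tau_1$ be a solution of $\Lambda(\tau)=\gamma$ of least absolute value.

Replacing $U$ by its complement leaves the polyhedron unchanged and reverses the sign of $\tau$. So we may assume that $\tau_1>0$. By concavity, $\Lambda$ is strictly increasing on $(-\infty,\tau_1]$.

(iii) Let $e$ be forward with $\rho_e<\tau_1$. In the program of (ii), allow unlimited extra flow on $e$ at unit cost $\rho_e$. The value becomes $\sup_{\tau\le\rho_e}\Lambda(\tau)=\Lambda(\rho_e)$. Rounding up the number of facilities needed for the extra flow costs at most $\beta_e$, and it gives a point of $\mathcal F(U,Q)$. Therefore

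$$\beta_e\ge\gamma-\Lambda(\rho_e)=\int_{\rho_e}^{\tau_1}\Lambda'(\tau)\,d\tau.\tag{11}$$

(iv) Consider the values $\tau\in(0,\tau_1)$ that are not breakpoints of $\Lambda$. Put $\varphi_e(\tau)=\chi_ez_e$ if $\tau\chi_e>\pi_e$, and $\varphi_e(\tau)=0$ otherwise. Then
$$b-c(\varphi(\tau))=\Lambda'(\tau)>0.$$
There are at most $\|z\|_1+1\le m$ distinct vectors $\varphi(\tau)$. Run one search for each of them, and let $e(\tau)$ be the link returned, if any.

Call $\tau$ *successful* if $e(\tau)$ exists and $\rho_{e(\tau)}<\tau$. If there is a successful $\tau$, return a link $e^*=e(\tau)$ that minimizes $\rho_{e(\tau)}$ over the successful values. For such a $\tau$ we have $\pi_{e^*}\le\rho_{e^*}<\tau$. So $\varphi_{e^*}(\tau)=z_{e^*}$, and the final record has $z(\sigma')_{e^*}\ge z_{e^*}+1$.

Every successful $\tau$ exceeds $\rho_{e^*}$. By (11), each outcome therefore satisfies

$$\int_{\tau\text{ successful}}\Lambda'(\tau)\,d\tau\le\beta_{e^*}.\tag{12}$$

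(v) Let $w(\tau)$ be the function of Proposition 2 for $\varphi(\tau)$ and $S=\{e\text{ forward}:\rho_e<\tau\}$. A forward link contributes $h_e^Q-z_ey_e^Q$ to $w(\tau)$ when $\tau\le\rho_e$, and a further $z_ey_e^Q$ when $\tau\le\pi_e$. A backward link contributes $z_e(c_e-y_e^Q)$ when $\tau<-\pi_e$. So (10) gives
$$\Gamma\ge\Lambda(0)+\int_0^{\tau_1}w(\tau)\,d\tau.$$
Proposition 2, (6) and (12) now yield

$$\langle\Gamma\rangle_\sigma\ge\Lambda(0)\lambda_\sigma+\int_0^{\tau_1}\Lambda'(\tau)\big(\lambda_\sigma-3\Pr\nolimits_\sigma[\tau\text{ successful}]\big)d\tau\ge\gamma\lambda_\sigma-3\,\mathbb E_\sigma[\beta_{e^*}].\qquad\square$$

*Proof of Theorem 1.* Let $(\bar x,\bar f)\in\mathcal R$, and consider any valid inequality of any $\mathcal F(U,Q)$. Start with the empty record and $z=0$. Apply Proposition 3 a total of $m$ times, adding one to $z_{e^*}$ whenever a link is returned. This takes at most $m^2$ searches.

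Let $z^*$ be the final vector. Summing over the rounds and their outcomes gives

$$m\,(\beta\bar x+\pi\bar f^Q)+3\,\mathbb E_\emptyset[\beta z^*]\ge m\gamma .$$

Every final record implies $x\ge z^*$. Hence $\mathbb E_\emptyset[\beta z^*]\le\beta\bar x$ by (6). Since $3/m\le\varepsilon$, we obtain

$$(1+\varepsilon)\beta\bar x+\pi\bar f^Q\ge\gamma .$$

The inequality was arbitrary, and $\mathcal F(U,Q)$ is a polyhedron. Thus $((1+\varepsilon)\bar x,\bar f)\in\mathcal C$. Proposition 1 gives the remaining assertions. □

### Separation

For a given cut, contract each side to one node. A commodity with both ends on the same side receives demand zero. The second bound of Theorem 1 then applies with $|V|=2$.

**Corollary 2.** *Let the data be integral, with demands at most $B\ge1$. Given $\varepsilon\in(0,1]$, a cut $U$ and a rational point $(\bar x,\bar f)\in\mathcal L$, one can do one of the following:*

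* *find an inequality that is valid for $\mathcal P$ and violated by $(\bar x,\bar f)$;*
* *certify that, on the cut, $((1+\varepsilon)\bar x,\bar f^Q)\in\mathcal F(U,Q)$ for every $Q\subseteq K$.*

*The running time is polynomial in $(LB)^{\varepsilon^{-3}}$ and in the encoding length of the point.*

*Proof.* Fix the original variables in the formulation for the contracted network, and test feasibility. If the system is feasible, Theorem 1 gives the second alternative. Otherwise, a Farkas certificate gives the first. □

The inequality found need not be a cut–set inequality. This freedom is what lets us avoid choosing $Q$, $S^+$ and $S^-$.

## 5. Lower bounds for single facility problems

In this section there is one facility type, of capacity two, and all demands equal one. Call a polyhedron $\mathcal R$ a *weak $\varepsilon$–relaxation* if $\mathcal P\subseteq\mathcal R\subseteq\mathcal L$ and $((1+\varepsilon)x,f)$ satisfies all inequalities (3) whenever $(x,f)\in\mathcal R$. Every $\varepsilon$–relaxation is a weak $\varepsilon'$–relaxation for all $\varepsilon'\ge\varepsilon$.

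**Theorem 2.** *There is an infinite family of instances, with one facility type of capacity two and unit demands, for which every extended formulation of a weak $\frac1{16}$–relaxation has size $L^{\Omega(\log L)}$.*

We use two known results. The first is the factorization theorem [10,24]. Suppose that $\mathcal R$ has an extended formulation of size $r$. Then the matrix of slacks of finitely many valid inequalities at finitely many points of $\mathcal R$ has nonnegative rank at most $r+1$.

For the second, let $F\ge0$ be a function on $\{0,1\}^N$. Let $\deg F$ be its degree as a multilinear polynomial. Let $\deg_+F$ be the least $d$ such that $F$ is a nonnegative combination of conjunctions of at most $d$ literals.

**Lifting theorem** (Kothari et al. [18, Theorem 1.7]). *There are constants $\kappa_1,\kappa_2>0$ and functions $G_\ell:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$ with the following property. If $F\ge0$ has mean one on $\{0,1\}^N$ and $\ell\ge\kappa_2\log N$, then the matrix with entries*
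$$F\big(G_\ell(\alpha_1,\beta_1),\dots,G_\ell(\alpha_N,\beta_N)\big),$$
*with rows indexed by $\alpha$ and columns by $\beta$, has nonnegative rank at least $2^{\kappa_1\ell(\deg_+(F+1/N)-8\deg F)}$.*

We construct a cubic function whose value of $\deg_+$ is at least logarithmic, and then realize its matrix as slacks of cut–set inequalities. Embedding a composed function in a slack matrix is a standard plan; see [16,18].

### A template network

Let $q$ be a positive multiple of four, and let $\Sigma=\{0,1\}^{64q}$. For each string $p\in\Sigma$, take a directed path called *segment $p$*, with one arc for each $p'\in\Sigma$. The arc for $p'=p$ is *plain*. The arc for $p'\ne p$ has the *label* $\{p,p'\}$. Thus each label occurs on exactly two arcs.

Join a node $i_0$, the segments in lexicographic order, and a node $i_1$ by further arcs into one *main path*. Add a node called the *hub*, with an arc to it from the head of every labeled arc. For each label $J$, add a node $J$ and an arc from the hub to $J$.

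The segment nodes and the label nodes are *free*. Let $\zeta$ be a 0–1 assignment to the free nodes. Extend it by $\zeta_{i_0}=1$ and $\zeta_{i_1}=\zeta_{\rm hub}=0$. A *descent* is an arc $(u,v)$ of the main path with $\zeta_u=1$ and $\zeta_v=0$. Let $Z$ be the number of descents, and define

$$F_0=Z-1+\sum_J\zeta_J-\sum_J\ \sum_{(u,v)\text{ labeled }J}\zeta_u(1-\zeta_v)\zeta_J,$$

$$F_1=2Z-1+\sum_J\zeta_J,\qquad F=F_0+\tfrac1{16}F_1 .$$

Then $\deg F\le3$. We have $Z\ge1$, and the double sum is at most $Z$ and vanishes when all $\zeta_J$ do. Hence $F_0\ge0$ and $F>0$.

**Proposition 4.** *If $0\le\delta\le1/12$, then $\deg_+(F+\delta)>q/4$.*

*Proof.* We construct a signed measure that is nonnegative on short conjunctions and negative on $F+\delta$.

(i) Let $\emptyset\ne X\subseteq\Sigma$. Let $\ell_X(p)$ be the length of the longest prefix that $p$ shares with a member of $X$. Define an assignment $\zeta^X$ as follows.

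* All label nodes get $0$.
* If $p\in X$, segment $p$ gets $1$ up to the tail of its plain arc, and $0$ afterwards.
* If $p\notin X$, all nodes of segment $p$ get $1-p_{\ell_X(p)+1}$.

No joining arc is a descent. Indeed, the first segment starts with $1$ and the last one ends with $0$. Consecutive strings have the form $p=\alpha01\cdots1$ and $p'=\alpha10\cdots0$. A descent between their segments would require that no member of $X$ begins with $\alpha0$ or with $\alpha1$. But then $\ell_X(p)=\ell_X(p')<|\alpha|$, and the two segments get the same value.

Consequently, $\zeta^X$ has $F_0=|X|-1$ and $F_1=2|X|-1$.

For $X=\{p,p'\}$ we also define a *paired* assignment. It moves the two descents of $\zeta^X$, within their segments, to the arcs labeled $J=\{p,p'\}$, and it sets $\zeta_J=1$. It has $F_0=0$ and $F_1=4$.

(ii) To *branch from $p$ at $i$* is to draw a string uniformly among those that first differ from $p$ in position $i$. We define four probability distributions on assignments.

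* $\mu_1$: draw $p$ uniformly and take $\zeta^{\{p\}}$.
* $\mu_2$: draw $p$ and $i\in\{1,\dots,32q\}$ uniformly, obtain $p'$ by branching from $p$ at $i$, and take $\zeta^{\{p,p'\}}$. The law of $(p,p')$ is symmetric.
* $\mu_2^*$: draw $(p,p')$ in the same way and take the paired assignment.
* $\mu_{64}$: divide the positions into 64 consecutive groups of $q$, and choose one position uniformly from each group. Branch at each chosen position from one uniformly drawn string. All choices are independent. Take $\zeta^X$ for the set $X$ of the 64 strings obtained by branching.

Put
$$\nu=2\mu_1+\mu_2^*+\tfrac1{128}\mu_{64}-\mu_2 .$$
Then $\nu(F_0)=\frac{63}{128}-1<-\frac12$ and $\nu(F_1)=2+4+\frac{127}{128}-3<4$, while $0<\nu(1)<3$. So $\nu(F+\delta)<0$. It remains to show that $\nu(C)\ge0$ for every conjunction $C$ of at most $q/4$ literals.

(iii) Let $P\subseteq\Sigma$ consist of the strings whose segments contain a variable of $C$, together with both strings of each label occurring in $C$. Then $|P|\le q/2$. The value $C(\zeta^X)$ depends only on the numbers $\ell_X(r)$ for $r\in P$.

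Call a position *relevant for $p$* if some member of $P$ first differs from $p$ in that position. At most $q/2$ positions are relevant for $p$.

Suppose that $p''$ first differs from $p$ in a position that is not relevant for $p$. Then $p''\notin P$, and no $r\in P$ shares a longer prefix with $p''$ than with $p$. Therefore

$$C(\zeta^{X\cup\{p''\}})=C(\zeta^X)\quad\text{whenever }p\in X.\tag{13}$$

(iv) Consider the experiment defining $\mu_2$. If $p,p'\notin P$, then $C$ has the same value on the paired assignment. If $i$ is not relevant for $p$, then by (13) it has the same value on $\zeta^{\{p\}}$. By the symmetry of $(p,p')$,

$$\mu_2(C)\le\mu_2^*(C)+2\Pr[C\text{ holds and }p\in P]\le\mu_2^*(C)+2\mu_1(C)+2\vartheta .$$

Here $\vartheta$ is the probability of the set $Y$ of pairs $(p,p')$ such that $p\in P$, the first differing position $i\le32q$ is relevant for $p$, and $C(\zeta^{\{p,p'\}})=1$. Explicitly,

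$$\vartheta=\frac1{32q}\sum_{(p,p')\in Y}2^{\,i-128q}.$$

It now suffices to prove that $\mu_{64}(C)\ge256\,\vartheta$.

(v) Let $(p,p')\in Y$, and let $j>32q$ be a position that is not relevant for $p$. There are at least $16q$ such $j$. In the experiment defining $\mu_{64}$, consider the event that

* positions $i$ and $j$ are chosen, and they produce $p'$ and $p$, respectively;
* no other chosen position is relevant for $p$.

Positions $i$ and $j$ are chosen with probability $q^{-2}$. By the union bound, the other chosen positions avoid the relevant ones with probability at least $1/2$. Given the positions, the string produced at $j$ is uniform. Since $i<j$, the string produced at $i$ is distributed as a branch from it at $i$. So the event has probability at least $2^{\,i-128q}/(2q^2)$.

On this event, the string produced at any other position $j'$ first differs from $p$ in position $\min\{j,j'\}$. That position is not relevant for $p$. So the string lies outside $P$, and $C$ holds by (13).

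The events for different triples $(p,p',j)$ are disjoint. Indeed, $p$ is the only member of $P$ produced at a position greater than $32q$, which determines $p$ and $j$. Then $i$ is the only chosen position relevant for $p$, which determines $p'$. Summing over the events gives

$$\mu_{64}(C)\ge\frac{16q}{2q^2}\sum_{(p,p')\in Y}2^{\,i-128q}=256\,\vartheta.\qquad\square$$

*Proof of Theorem 2.* The template has $2^{\Theta(q)}$ free nodes, and the mean $\bar F$ of $F$ is $2^{O(q)}$. Add isolated free nodes, if necessary, so that their number $N=2^{\Theta(q)}$ is at least $12\bar F$. Put $\ell=\lceil\kappa_2\log N\rceil$.

Apply the lifting theorem to $F/\bar F$ and use Proposition 4. The matrix $F(G_\ell(\alpha,\beta))$ then has nonnegative rank $2^{\Omega(q^2)}$. We realize it as a matrix of slacks.

*The instance.* Replace each free node by $2^\ell$ copies, indexed by $\{0,1\}^\ell$. Replace each arc by all arcs between copies of its ends. The *main* commodity goes from $i_0$ to $i_1$. For each arc $(u,v)$ with label $J$, each copy of $u$ and each copy of $J$, add a *filler* commodity from the former copy to the latter. Give each filler a direct arc of its own. The encoding length is $L=2^{\Theta(q)}$.

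*The solutions.* A column $\beta$ selects copy $\beta_v$ of each free node $v$, and hence one copy of the template. Send the main commodity along the selected main path. For each arc $(u,v)$ with label $J$, send the filler between the selected copies of $u$ and $J$ along $u,v,\text{hub},J$. Send all other fillers on their direct arcs. No arc carries more than two units, so one facility on each used arc gives a solution.

*The inequalities.* For a row $\alpha$, let $U$ consist of $i_0$ and, for each free node $v$, the copies $\eta$ with $G_\ell(\alpha_v,\eta)=1$. Let $Q$ consist of the main commodity and all fillers with both ends in $U$. Then $b^Q(U)=1$.

Let $S^+$ be the copies of main path arcs that leave $U$. Let $S^-$ be the copies of main path arcs and of arcs $(\text{hub},J)$ that enter $U$. By (3), every weak $\frac1{16}$–relaxation satisfies

$$\tfrac{17}{16}\big(x(S^+)+x(S^-)\big)+f^Q(A^+\setminus S^+)-f^Q(S^-)\ge1.\tag{14}$$

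*The slacks.* Evaluate (14) for row $\alpha$ at the solution for column $\beta$, and put $\zeta_v=G_\ell(\alpha_v,\beta_v)$. The selected main path leaves $U$ exactly $Z$ times and enters it $Z-1$ times. Hence $x(S^+)+x(S^-)=F_1(\zeta)$, and the main commodity contributes $-(Z-1)$ to the flow terms.

A filler of $Q$ on its direct arc does not cross the cut. The selected filler of an arc $(u,v)$ with label $J$ belongs to $Q$ exactly when $\zeta_u=\zeta_J=1$. It then contributes $0$ on $(u,v)$, $\zeta_v$ on $(v,\text{hub})$, and $-1$ on $(\text{hub},J)$.

The slack of (14) is therefore $F_0(\zeta)+\frac1{16}F_1(\zeta)=F(\zeta)$. By the factorization theorem, every extended formulation has size $2^{\Omega(q^2)}=L^{\Omega(\log L)}$. □

**Corollary 3.** *For every fixed $\varepsilon\in(0,1/16]$, the size of a smallest extended formulation of an $\varepsilon$–relaxation is $L^{\Theta(\log L)}$ in the worst case.*

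*Remark 2. Nonnegative costs.* Inequality (14) has negative flow coefficients. Theorem 2 concerns relaxations that imply the scaled inequalities. It does not exclude a smaller formulation that only achieves the bound of Corollary 1 for nonnegative costs.

### Dependence on the accuracy

Finally, the scaling cannot be dispensed with, even for a single cut.

**Proposition 5.** *There is a constant $\kappa\in(0,1)$ such that, for each $p\ge2$, some two–node instance with $p$ unit demands, $O(p^2)$ arcs and one facility type of capacity two has the following property. For $1/p\le\varepsilon\le1/2$, every extended formulation of a weak $\varepsilon$–relaxation has size at least $\binom{p}{\kappa/(2\varepsilon)}$. In particular, size $2^{\Omega(p)}$ is needed when $\varepsilon=0$.*

*Proof.* Direct all arcs and commodities from the first node to the second. Take one arc for each set $a\subseteq K$ with one or two elements. Intersect the relaxation with the equations $f_a^k=x_a$ for $k\in a$ and $f_a^k=0$ for $k\notin a$. By (1), $\sum_{a\ni k}x_a=1$ for every $k$.

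Let $\mathcal R'$ be the projection onto the variables $x_a$ with $|a|=2$. It contains the matching polytope $\mathcal M$ of the complete graph on $K$, and it satisfies the nonnegativity and degree constraints.

Let $|Q|\ge3$ be odd, and let $E(Q)$ be the set of pairs inside $Q$. Let $S^+$ be the set of arcs that meet $Q$. Then (3) gives
$$(1+\varepsilon)\big(|Q|-x(E(Q))\big)\ge(|Q|+1)/2.$$
Hence $x(E(Q))\le(1+2\varepsilon)(|Q|-1)/2$. By Edmonds' description of $\mathcal M$ [12], we have $\mathcal M\subseteq\mathcal R'\subseteq(1+2\varepsilon)\mathcal M$.

Sinha [23, Theorem 1.2] proves that, for $2/p\le\varepsilon'\le1$, every polytope between $\mathcal M$ and $(1+\varepsilon')\mathcal M$ needs extended formulations of size at least $\binom p{\kappa/\varepsilon'}$, for an absolute constant $\kappa\in(0,1)$. Take $\varepsilon'=2\varepsilon$. The last assertion follows from the case $\varepsilon=1/p$. □
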